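# The Price of Local Scheduling in Ad Hoc Networks with Elastic and Inelastic Traffic Is Polylogarithmic When Link States Are Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much capacity an ad hoc network loses when packets with deadlines must be scheduled from local information. Traffic is single-hop and frame-based, arrivals and channels are independent across links and frames, and each link has at most $\Delta$ interfering neighbors. Known guarantees for distributed schedulers are of order $1/\Delta$ in the worst case. We show that, for every interference graph and frame length, one exchange of bids per frame achieves a fraction $\Omega(\log\log\Delta/\log^2\Delta)$ of the capacity region. The bids are steered by a slow background search, and the backlog bound may be exponential in the network size. Conversely, on some graphs no scheduler whose communication radius per frame is independent of the network size achieves more than $(\log\Delta)^{-1+o(1)}$. For general (hypergraph) interference and fixed frame length, the best worst-case fraction achievable by such schedulers is $(\log\Delta)^{-2+o(1)}$.

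## I. Introduction

Jaramillo and Srikant [1], building on the frame model of [2], showed that deficit counters let one max-weight scheduler serve both elastic flows and flows with deadlines. Their scheduler collects the current arrivals and channels of the whole network and solves a hard combinatorial problem in every frame. They therefore also simulated a greedy heuristic.

For elastic traffic over fixed channels, centralization is unnecessary. The best schedule changes slowly, so pick-and-compare [3] and CSMA [4] can spread the search over time and still achieve full capacity. Deadlines defeat this argument, because the packets are new in every frame and expire before word of them can travel far.

Optimal distributed algorithms are known for collocated networks [5] and for periodic traffic [6]. For random arrivals on general graphs, the available fractions are $1/(\beta+1)$ for greedy scheduling [7], [8], $1/(2\chi-1)$ for coloring-based scheduling, and about $1/(\Delta+1)$ for random contention [8]. Here $\beta$ is the interference degree and $\chi$ the number of colors. These results allow more general traffic than we do, but each can be of order $1/\Delta$. We know of no earlier polylogarithmic guarantee on general graphs, even for independent Bernoulli arrivals.

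Assuming that link states are independent, we prove the following:

1. On every interference graph and for every frame length, one round of bids achieves a fraction $\Omega(\log\log\Delta/\log^2\Delta)$ of the capacity region. We turn this into a distributed scheduling and congestion control algorithm.
2. For fixed frame length, the same order is achievable under arbitrary interference constraints, with communication radius $\Delta$.
3. A polylogarithmic loss is unavoidable for every radius that does not grow with the network. For general interference and fixed frame length, the bounds match up to powers of $\log\log\Delta$. For graphs they match in this sense for total timely throughput with one-slot frames and on-off channels.

Our notion of locality is close to the distributed stochastic model of [9], which treats matching, vertex cover and dominating set. Polylogarithmic ratios also arise in prophet inequalities for downward-closed constraints [10]–[12]. There, one decision maker sees all earlier decisions and the ratio depends on the total number of elements, so those bounds do not transfer in either direction. We borrow two ideas from Rubinstein and Singla [11]: handling large weights first, and tying weight classes together with a pair of codes. Other tools are credited where they appear.

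## II. Network Model

Let $\mathcal L$ be a set of $n$ links carrying single-hop traffic. Interference is described by a family of *forbidden* sets of two or more links. A set containing no forbidden set is *independent*. Two links are *neighbors*, written $l\sim u$, if some forbidden set contains both. Every link has at most $\Delta$ neighbors, where $\Delta\ge16$. Interference is *pairwise* if all forbidden sets are pairs, which is the usual interference graph.

A frame consists of $T$ slots. At its start, link $l$ observes its state $\sigma_l=(a_l,c_l)$. Here $a_l$ is the number of new inelastic packets, which expire at the end of the frame, and $c_l$ is the number of packets the link can send per slot. Throughout, the states have finite support, are **independent across links**, and are i.i.d. across frames. Each link knows its own distribution.

A schedule assigns an independent set to each slot. A link holding $m$ slots may offer inelastic service $I_{il}\le a_l$ and elastic service $I_{el}$ with $I_{il}+I_{el}\le mc_l$. Write $\lambda_l=E[a_l]$, and let $p_l$ be the tolerated fraction of expired packets. The elastic rate $x_l\in[0,X_{max}]$ has a continuous concave utility $U_l(x_l)$.

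## III. Problem Formulation

A *rule* maps the current states to a schedule and a service vector. It is *$r$-local* if the decisions of each link depend only on the states within distance $r$ in the neighbor graph. The capacity region $\mathcal C$ consists of the non-negative vectors $\mu=(\mu_{il},\mu_{el})$ dominated by the mean service of a mixture of rules. Define $\mathcal C_r$ in the same way from $r$-local rules, and let
$$\gamma_r=\max\{\gamma\le1:\gamma\mathcal C\subseteq\mathcal C_r\}.$$

Consider any scheduler that performs $r$ rounds of communication per frame. Even with shared randomness, unlimited computation and the entire past of the network, it applies an $r$-local rule once we condition on that information. Its average expected service therefore lies in $\mathcal C_r$.

For a region $\mathcal R$ and a vector $w\ge0$, the allocation problem of [1] is
$$\max\ \sum_l U_l(x_l)+w_l\mu_{il}\quad\text{subject to}\quad \mu\in\mathcal R,\quad \mu_{il}\ge\lambda_l(1-p_l),\quad x_l\le\mu_{el}.\tag{1}$$

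Given weights $d,q\ge0$ on inelastic and elastic service, the value of $m$ slots to link $l$ is
$$f_l(m)=q_lmc_l+(d_l-q_l)^+\min\{a_l,mc_l\}.$$
This function depends only on the link's own state and weights. It is concave and nondecreasing, with $f_l(0)=0$.

Let $\mathrm{OPT}(d,q)$ and $\mathrm{OPT}_r(d,q)$ be the largest expected total value of a rule and of an $r$-local rule. The two regions are down-closed polytopes, so separation gives
$$\gamma_r=\inf_{d,q\ge0}\ \mathrm{OPT}_r(d,q)/\mathrm{OPT}(d,q).\tag{2}$$

## IV. Solution Using Local Rules

### A. Pairwise Interference

A *plan* $A$ specifies, for each link $l$ and each value of its own state, a set $A_l(\sigma_l)$ of slots. If $t$ is the $m$-th slot in this set, the link bids $b_{l,t}=f_l(m)-f_l(m-1)$ for it. Its other bids are zero. A link wins a slot if its bid is positive and beats the bids of all its neighbors, with ties broken by index. This rule is $1$-local.

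By concavity, a link's value is at least the sum of its winning bids. Each losing bid can be charged to an edge on which it was beaten. The expected total value is thus at least
$$\Phi(A)=\sum_{t=1}^T\Big(\sum_lE[b_{l,t}]-\sum_{\{l,u\}:\,l\sim u}E\min\{b_{l,t},b_{u,t}\}\Big).\tag{3}$$

**Theorem 1.** Let $K>e$ solve $K(\ln K-1)=64(3+2\ln\Delta)^2$, and let $\gamma^*=1/(8K+4)$. Under pairwise interference, for every $T$ and all weights,
$$\max_A\Phi(A)\ge\gamma^*\,\mathrm{OPT}(d,q).$$
Hence $\gamma_1\ge\gamma^*=\Omega(\log\log\Delta/\log^2\Delta)$. ⋄

To find a good plan, we draw an imaginary frame and reveal a small random part of its optimal schedule. Links then contend in proportion to their posterior probability of belonging to that schedule. The sample says enough about the schedule to keep conflicts rare. It says so little about the imaginary states that the posterior remains usable in the real frame.

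This combines the fingerprint idea of Kleitman and Winston [14] with entropy-based conditioning as in [15]. The proofs of all four theorems are in the appendixes. The constants are large, so the improvement over $1/\Delta$ is asymptotic.

### B. General Interference

With larger forbidden sets, comparing bids pairwise can be very wasteful. We instead start from an imaginary schedule drawn from a hard-core distribution and perform one Gibbs sweep, using the current states as its coins. This is the simulate-then-replace procedure of Aminian, Niazadeh and Nuti [13]. Our contribution is to compare it with the max-weight schedule through the partition function.

**Theorem 2.** There is an absolute constant $c>0$ such that, under arbitrary interference:

(a) $\displaystyle\gamma_\Delta\ge \frac{c\log\log\Delta}{T\log^2\Delta}$.

(b) If $T=1$ and $c_l\in\{0,1\}$ for all $l$, the total timely throughput satisfies
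$$\mathrm{OPT}_\Delta(\mathbf 1,0)\ge \frac{c\log\log\Delta}{\log\Delta}\,\mathrm{OPT}(\mathbf 1,0).$$
⋄

## V. Dynamic Algorithm and Its Convergence Analysis

### A. Scheduler and Congestion Controller

Assume pairwise interference and a connected graph. Separate components can run independently. Although the best schedule changes in every frame, the value of a plan changes slowly, so we can apply pick-and-compare [3], [16] to plans.

In frame $k$, the links bid according to the current plan, with weights $(d(k)+w/\epsilon,\ q(k))$. As in [1], link $l$ chooses
$$\tilde x_l(k)\in\arg\max_{0\le x\le X_{max}}\ \tfrac1\epsilon U_l(x)-q_l(k)x.$$
It admits $\tilde a_{el}(k)$ elastic packets, obtained by rounding $\tilde x_l(k)$ up or down without bias. Starting from zero, the counters evolve as
$$d_l(k+1)=[d_l(k)+(1-p_l)a_l(k)-I_{il}(k)]^+,$$
$$q_l(k+1)=[q_l(k)+\tilde a_{el}(k)-I_{el}(k)]^+.$$

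Frames are grouped into epochs of length $3n$. At the start of an epoch, each link draws its part of a candidate plan uniformly at random. Using the weights of that moment, neighbors exchange their bid distributions under both plans. The two values of (3) are summed and broadcast along a spanning tree, one hop per frame. The better plan is used in the next epoch.

If each link has at most $s$ states, this takes $O(T\Delta s^2)$ arithmetic operations per link per epoch.

### B. Convergence Results

**Theorem 3.** Suppose there are $\delta>0$ and $\mu\in\gamma^*\mathcal C$ such that $\mu_{el}\ge\delta$ for all $l$, and $\mu_{il}\ge\lambda_l(1-p_l)+\delta$ whenever $\lambda_l(1-p_l)>0$. Let $U^*$ be the value of (1) for $\mathcal R=\gamma^*\mathcal C$. There are constants $B,B'$, independent of $\epsilon$, such that
$$\limsup_{m\to\infty}\frac1m\sum_{k\le m}\sum_lE[d_l(k)+q_l(k)]\le\frac{B+B'/\epsilon}{\delta},$$
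$$\liminf_{m\to\infty}\frac1m\sum_{k\le m}E[I_{il}(k)]\ge\lambda_l(1-p_l)\quad\text{for all }l,$$
$$\liminf_{m\to\infty}\frac1m\sum_{k\le m}\sum_lE[U_l(\tilde x_l(k))+w_lI_{il}(k)]\ge U^*-B\epsilon.$$
⋄

As with pick-and-compare for elastic traffic, $B$ may be exponential in $n$. The theorem guarantees long-run rates and does not assert fast convergence.

## VI. Limits of Local Scheduling

The next result needs no complexity assumption.

**Theorem 4.** There is an absolute constant $C$ with the following property. For every $T$, every $r$ and every sufficiently large $\Delta$, there are networks of degree at most $\Delta$, with $c_l\equiv1$ and i.i.d. arrivals in $\{0,T\}$, of each of the following kinds.

(a) Interference is pairwise, and
$$\gamma_r\le\frac{\mathrm{OPT}_r(\mathbf 1,0)}{\mathrm{OPT}(\mathbf 1,0)}\le\frac{C(\log\log\Delta)^2}{\log\Delta}.$$

(b) Interference is general, and $\displaystyle\gamma_r\le \frac{C(\log\log\Delta)^4}{\log^2\Delta}$. ⋄

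In these networks, large schedules encode approximate codewords of an expander code [18]. A central scheduler picks a codeword that fits the arrivals. A local rule changes little when one arrival changes, so it cannot move between distant codewords. This is an overlap-gap argument in the spirit of [21]. The graph in (a) uses the consistency graph of [19] with disperser amplification [20].

Combining Theorems 2 and 4 determines two exponents.

**Corollary 1.** Let $r=r(\Delta)\ge\Delta$ be any function of $\Delta$ alone, and let $\Delta\to\infty$.

(a) For fixed $T$, the infimum of $\gamma_r$ over networks with general interference is $(\log\Delta)^{-2+o(1)}$.

(b) For $T=1$ and on-off channels, the worst-case fraction of total timely throughput achievable by $r$-local rules is $(\log\Delta)^{-1+o(1)}$. This holds for both pairwise and general interference. ⋄

## VII. Unknown Channel State

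In the second model of [1], $c_l$ is Bernoulli with known mean $\bar c_l$, is independent of the arrivals, and is revealed only after the frame. The observed state is then $a_l$, and the expected value of $m$ slots is
$$f_l(m)=\bar c_l\big[q_lm+(d_l-q_l)^+\min\{a_l,m\}\big].$$

These functions are again independent across links, concave, nondecreasing, zero at zero, and Lipschitz in the weights. Theorems 1, 2(a) and 3 use nothing else about them, so they remain valid. In this case the channels may even be correlated across links. Theorem 4 applies with $\bar c_l=1$.

## VIII. Conclusions

With independent link states, scheduling deadline traffic locally costs a factor polylogarithmic in the degree, and a factor of this kind is necessary. For general interference and fixed frame length, the exponent is two. For the full capacity region of interference graphs, we have only placed it between one and two. Closing that gap, removing the factor $T$ from Theorem 2, and treating correlated arrivals remain open.

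## Appendix A: Proof of Theorem 1

We first prove two lemmas about a single slot. Let $W_l\ge0$ be independent and finitely supported, and let $\Psi=E\max_S\sum_{l\in S}W_l$, where $S$ ranges over independent sets. For functions $\theta_l=\theta_l(W_l)\in[0,1]$, define
$$\phi(\theta)=\sum_lE[\theta_lW_l]-\sum_{\{l,u\}:\,l\sim u}E[\theta_l\theta_u\min\{W_l,W_u\}],\qquad\phi^*=\max_\theta\phi(\theta).$$

Since $\phi$ is affine in each $\theta_l$, it has a $\{0,1\}$-valued maximizer. At a maximizer, $s\mapsto\phi(s\theta)$ has non-negative derivative at $s=1$, which gives
$$\sum_lE[\theta_lW_l]\le2\phi^*.\tag{4}$$

Choose $\tau_l\ge0$ with $\Pr(W_l>\tau_l)\le1/\Delta\le\Pr(W_l\ge\tau_l)$.

**Lemma 1.** $\sum_lE[W_l\mathbf 1\{W_l>\tau_l\}]\le2\phi^*$ and $\sum_l\tau_l\le2\Delta\phi^*$. ⋄

*Proof.* Let $\theta_l$ be one above $\tau_l$ and zero below it, with its value at $\tau_l$ chosen so that $E\theta_l=1/\Delta$. Put $L_l=E[\theta_lW_l]$. The term of edge $\{l,u\}$ is at most $(L_l+L_u)/(2\Delta)$, so $\phi^*\ge\frac12\sum_lL_l$. Finally, $L_l$ is at least $\tau_l/\Delta$ and at least $E[W_l\mathbf 1\{W_l>\tau_l\}]$. ∎

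**Lemma 2.** Under pairwise interference, $\Psi\le(8K+2)\phi^*$. ⋄

*Proof.* **Step 1: Rounding.** If $0<W_l\le\tau_l$, let $V_l$ be $W_l$ rounded down to an integer power of two. Otherwise let $V_l=0$. Put $M=E\max_S\sum_{l\in S}V_l$. Lemma 1 gives $\Psi\le2\phi^*+2M$. It suffices to show $M\le4K\phi^*$, and we may assume $M>\phi^*$.

An *element* is a pair $v=(l,j)$ with $\pi_v=\Pr(V_l=2^j)>0$. It has class $j(v)=j$ and weight $\omega_v=2^j$. Write $u\sim v$ when the links of $u$ and $v$ are neighbors.

Let $J$ be the set of realized elements in a maximum-weight independent set, chosen as a function of $V$. Put $\nu_v=\Pr(v\in J)$, so that $M=\sum_v\omega_v\nu_v$.

Lemma 1 gives $\sum_v\omega_v\le2\sum_l\tau_l\le4\Delta\phi^*$. Also $\nu\ln(1/(\Delta\nu))\le1/(e\Delta)$ for all $\nu\ge0$. Hence, with $\ell=3+2\ln\Delta$,
$$\sum_v\omega_v\nu_v\ln\frac{e\Delta}{\nu_v}\le(1+2\ln\Delta)M+\frac{4\phi^*}{e}\le\ell M.\tag{5}$$

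**Step 2: Sampling.** Put $\rho=(\ln K-1)/(4\ell)$. Given $V$, draw independent samples $F_{j,1},F_{j,2},\dots$ for every class $j$. Each sample retains every class-$j$ element of $J$ independently with probability $1/\Delta$.

Independently of everything else, let the $G_j$ be independent geometric variables on $\{0,1,\dots\}$ with mean $\rho\Delta$. They satisfy
$$\Pr(G_j>i)=\rho\Delta\Pr(G_j=i).\tag{6}$$
Let $H_j$ record $G_{j'}$ and $F_{j',1},\dots,F_{j',G_{j'}}$ for all classes $j'\ge j$. Define
$$\xi_v=\Pr(v\in J\mid H_{j(v)}).$$

**Step 3: Conflicts are rare.** We claim that, for every $v$,
$$E\Big[\xi_v\sum_{u\sim v,\ j(u)\ge j(v)}\xi_u\Big]\le\frac2\rho\,\nu_v\ln\frac1{\nu_v}.\tag{7}$$

For an observation $Y$, let $\psi(Y)=-E[\mathbf 1\{v\in J\}\ln\Pr(v\in J\mid Y)]\ge0$. Fix a class $j\ge j(v)$ and put $Y_i=(H_{j+1},F_{j,1},\dots,F_{j,i})$. Let $Q\le\Delta$ count the class-$j$ elements $u\in J$ with $u\sim v$.

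By Bayes' rule,
$$\psi(Y_i)-\psi(Y_{i+1})=E[\mathbf 1\{v\in J\}D_i],$$
where $D_i$ is the relative entropy of the law of $F_{j,i+1}$ given $Y_i$ and $v\in J$, with respect to its law given $Y_i$ alone.

Under the first law, the sample never contains a neighbor of $v$, because interference is pairwise. Under the second, it contains one with probability
$$y=E[1-(1-1/\Delta)^Q\mid Y_i]\ge E[Q\mid Y_i]/(2\Delta).$$
Thus $D_i\ge-\ln(1-y)\ge E[Q\mid Y_i]/(2\Delta)$. Using (6) and the independence of $G_j$,
$$\psi(H_{j+1})-\psi(H_j)=\sum_{i\ge0}\Pr(G_j>i)\,[\psi(Y_i)-\psi(Y_{i+1})]\ge\frac\rho2\,E\big[\mathbf 1\{v\in J\}\,E[Q\mid H_j]\big].$$

Now $E[Q\mid H_j]=\sum_{u\sim v,\,j(u)=j}\xi_u$ is determined by $H_{j(v)}$, so the indicator may be replaced by $\xi_v$. The sum over $j\ge j(v)$ telescopes, and $\psi$ of the empty observation is $\nu_v\ln(1/\nu_v)$. This proves (7).

**Step 4: The sample says little about the states.** For $v=(l,j)$, let $R_v=\mathbf 1\{V_l=2^j\}$. These indicators are independent within a class. Writing $\mathcal I$ for mutual information,
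$$\sum_{j(v)=j}\mathcal I(R_v;H_j)\le\mathcal I(V;H_j)\le\rho\sum_{j(u)\ge j}\nu_u\ln\frac{e\Delta}{\nu_u}.$$
For the last inequality, condition on the counts $G_{j'}$, which are independent of $V$, and bound information by entropy. An element $u$ lies in a given sample of its class with probability $y=\nu_u/\Delta$, and this indicator has entropy at most $y\ln(e/y)$. The class has $\rho\Delta$ samples on average.

Multiplying by $2^j$, summing over $j$ and using (5) gives
$$\sum_v\omega_v\,\mathcal I(R_v;H_{j(v)})\le2\rho\ell M.$$

Let $y_v=\Pr(R_v=1\mid H_{j(v)})\ge\xi_v$. Then $\mathcal I(R_v;H_{j(v)})$ is the expected relative entropy of Bernoulli($y_v$) with respect to Bernoulli($\pi_v$). This relative entropy is non-negative and at least $y_v(\ln(y_v/\pi_v)-1)$. Therefore
$$\sum_v\omega_vE[\xi_v\mathbf 1\{\xi_v>K\pi_v\}]\le\frac{2\rho\ell M}{\ln K-1}=\frac M2.\tag{8}$$

**Step 5: The contention rule.** Fix an outcome of the sampling, so that the $\xi_v$ are constants. Set $\theta_l=\xi_v/(K\pi_v)$ on the values of $W_l$ that yield element $v$, provided $\xi_v\le K\pi_v$. Set $\theta_l=0$ otherwise. Since $V_l\le W_l<2V_l$ wherever $\theta_l>0$,
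$$\phi^*\ge\frac1K\sum_v\omega_v\xi_v\mathbf 1\{\xi_v\le K\pi_v\}-\frac2{K^2}\sum_v\omega_v\xi_v\sum_{u\sim v,\ j(u)\ge j(v)}\xi_u.$$
Averaging over the sampling and applying (5), (7) and (8),
$$\phi^*\ge\frac M{2K}-\frac{4\ell M}{\rho K^2}=\frac M{4K}.\qquad∎$$

*Proof of Theorem 1.* We build the plan slot by slot. Let $m_{l,t}(\sigma_l)$ be the number of slots before $t$ already placed in $A_l(\sigma_l)$, and put
$$W_{l,t}=f_l(m_{l,t}+1)-f_l(m_{l,t}).$$
These variables are independent across links, because $m_{l,t}$ counts attempts rather than wins. Take a $\{0,1\}$-valued maximizer $\theta$ for them, with value $\phi_t^*$. Add $t$ to $A_l(\sigma_l)$ when $\theta_l=1$.

Then $\Phi(A)=\sum_t\phi_t^*$, and (4) gives $\sum_lEf_l(|A_l|)\le2\Phi(A)$.

Suppose an optimal schedule $S_1,\dots,S_T$ gives link $l$ a total of $m_l^*$ slots. By concavity,
$$f_l(m_l^*)\le f_l(|A_l|)+\sum_{t:\,l\in S_t}W_{l,t}.$$
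Sum over $l$, take expectations and apply Lemma 2 to each slot. This gives $\mathrm{OPT}\le2\Phi(A)+(8K+2)\Phi(A)$. The bound on $\gamma_1$ follows from (2). ∎

## Appendix B: Proof of Theorem 2

**Lemma 3.** Suppose each link is *eligible* independently with probability $\pi_l$. Let $\alpha$ be the expected size of the largest independent set of eligible links. Some mixture of $\Delta$-local rules selects an independent set of eligible links whose expected size $g$ satisfies
$$\alpha\ln(2+\ln\Delta)\le\frac1\Delta\sum_l\pi_l+2g\ln\Delta.$$
⋄

*Proof.* Let $Z(s)=\sum_S\prod_{l\in S}s\pi_l$, summed over independent sets. The hard-core distribution gives each $S$ a probability proportional to its term. Its mean size $m(s)=sZ'(s)/Z(s)$ is nondecreasing in $s$.

Fix $s\ge1$ and a proper $(\Delta+1)$-coloring of the neighbor graph. Before the frame, draw $S$ from the hard-core distribution. Give link $l$ a coin with heads probability $\beta_l=s\pi_l/(1+s\pi_l)$. Couple the coin with the link's eligibility, independently across links, so that both occur with probability $\min\{\beta_l,\pi_l\}\ge\beta_l/s$.

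Process the colors in order. Each link of the current color first leaves $S$. It then joins $S$ if its coin shows heads and $S$ stays independent. This is a Gibbs update, so it preserves the distribution of $S$.

Schedule the eligible members of the final set. The rule is $\Delta$-local. Whether a link has room to join is independent of its own coin and eligibility, so the expected number scheduled is at least $m(s)/s$. Choose the $s\in[1,1+\ln\Delta]$ that maximizes this ratio.

We have $\ln Z(1/\Delta)\le\sum_l\pi_l/\Delta$. The derivative $m(s)/s$ of $\ln Z$ is at most $g/s$ on $[1/\Delta,1]$ and at most $g$ on $[1,1+\ln\Delta]$. Hence
$$\ln Z(1+\ln\Delta)\le\frac1\Delta\sum_l\pi_l+2g\ln\Delta.$$

On the other hand, $Z(s)$ is the expectation of $\sum s^{|S|}$ over independent sets of eligible links. Counting only the subsets of a largest one and applying Jensen's inequality gives $Z(s)\ge(1+s)^\alpha$. ∎

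*Proof of Theorem 2.* Put $W_l=f_l(1)$, so that $\mathrm{OPT}\le T\Psi$. Let $G\le\mathrm{OPT}_\Delta$ be the best expected weight that a $\Delta$-local rule obtains in one slot.

In (b) the $W_l$ are indicators. Scheduling a random color class shows that $\sum_lEW_l\le(\Delta+1)G$, and Lemma 3 gives the claim.

For (a), the bidding rule is still feasible, so $\phi^*\le G$. Lemma 1 also remains valid, since it uses only the neighbor graph. Let $\bar\tau_l$ be the largest $\tau_u$ over $l$ and its neighbors. If $\bar\tau_l/\Delta^2<W_l\le\tau_l$, let $V_l$ be $W_l$ rounded down to a power of two. Otherwise let $V_l=0$. With $M=E\max_S\sum_{l\in S}V_l$,
$$\Psi\le2G+\frac{\Delta+1}{\Delta^2}\sum_l\tau_l+2M\le5G+2M.$$

If $l=u$ or $l\sim u$, any positive values of $V_l$ and $V_u$ have ratio less than $2\Delta^2$. Put $m_0=\lceil\log_2(2\Delta^2)\rceil$ and fix a residue modulo $m_0$. Each link has at most one possible value $2^j$ with $j$ in this residue class. Among the links that have one, this value is constant on every connected component.

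Apply Lemma 3 on each component, calling a link eligible when $V_l$ equals that value. The resulting rules can run simultaneously, so their total expected weight is at most $G$. Summing over residues,
$$M\ln(2+\ln\Delta)\le\frac1\Delta\sum_lEV_l+2m_0G\ln\Delta\le(2+2m_0\ln\Delta)G.$$
Together with (2), this proves (a). ∎

## Appendix C: Proof of Theorem 3

Let $e(k)$ be $\max_A\Phi(A)$ minus the value of $\Phi$ for the current plan, both at the weights of frame $k$. The counters have bounded increments, and $\Phi(A)$ is Lipschitz in the weights, uniformly in $A$. So during an epoch the value of every plan changes by at most some $B_1$ that is independent of $\epsilon$.

Each candidate is optimal with probability at least $2^{-Tsn}$. At consecutive epoch starts $k$ and $k'$, it follows that
$$Ee(k')\le(1-2^{-Tsn})Ee(k)+2B_1.$$
Hence $\limsup_kEe(k)\le B_2$ for some $B_2$ independent of $\epsilon$.

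The rest is the drift argument of [17], as used in [1]. Put
$$L(k)=\tfrac12\sum_l\big(d_l(k)^2+q_l(k)^2\big),\qquad Y(k)=\sum_l\big[U_l(\tilde x_l(k))+w_lI_{il}(k)\big].$$
Fix $\mu\in\gamma^*\mathcal C$ and $x\in[0,X_{max}]^n$. By Theorem 1, the expected weighted service given the past is at least
$$\sum_l\big[(d_l(k)+w_l/\epsilon)\mu_{il}+q_l(k)\mu_{el}\big]-e(k).$$

Square the counter updates and use this bound and the optimality of $\tilde x(k)$. For a constant $B_3$ independent of $\epsilon$,
$$\begin{aligned}E[L(k+1)-L(k)]\le{}&B_3+Ee(k)-\sum_lE[d_l(k)]\,\big(\mu_{il}-\lambda_l(1-p_l)\big)\\&-\sum_lE[q_l(k)]\,(\mu_{el}-x_l)+\frac1\epsilon\Big(EY(k)-\sum_l[U_l(x_l)+w_l\mu_{il}]\Big).\end{aligned}$$

First take $\mu$ from the hypothesis and $x=0$. Since $Y$ is bounded, summing over $k$ proves the first claim with $B=B_2+B_3$. It also gives $EL(m)=O(m)$, so $Ed_l(m)=O(\sqrt m)$. The second claim now follows from
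$$d_l(m+1)\ge\sum_{k\le m}[(1-p_l)a_l(k)-I_{il}(k)].$$
Finally, take $(\mu,x)$ optimal for (1), drop the non-positive terms and sum over $k$. This proves the third claim. ∎

## Appendix D: Proof of Theorem 4

We take $T=1$, elastic weights zero, and Bernoulli($\lambda$) arrivals. For larger $T$, multiply the arrivals by $T$. Values are then linear in the number of slots, so both optima are multiplied by $T$.

Call a link *active* if it has a packet. We may assume that rules schedule only active links. The networks depend on a large integer $h$ and have $n=O(N)$ links, where $N\to\infty$ with $h$ and $r$ fixed.

We use the bounded differences inequality [23]: if each of $m$ independent inputs changes $Y$ by at most $c$, then each tail of $Y-EY$ beyond $u$ has probability at most $\exp(-2u^2/(mc^2))$. One arrival affects $O(1)$ decisions of a local rule. So, for any fixed $\zeta>0$, the number of links it schedules from a fixed set is within $\zeta N$ of its mean with probability $1-e^{-\Omega(N)}$.

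We need a standard fact and two lemmas. The fact is the unique-neighbor property of random biregular bipartite graphs; see [18].

**Fact 1.** There are constants $b$ and $\kappa>0$ such that, for infinitely many even $N$, some $N/2$ subsets (*checks*) of a set of $N$ *cells* have the following properties. Each check has at most $b$ cells, and each cell lies in at least one and at most $b$ checks. For every set $U$ of at most $\kappa N$ cells, at least $|U|$ checks meet $U$ exactly once. ⋄

For a finite abelian group $\Gamma$, a word in $\Gamma^N$ *satisfies* a check if its entries there sum to zero. A *codeword* satisfies all checks. There are at least $|\Gamma|^{N/2}$ codewords. A word with $s\le\kappa N$ nonzero entries violates at least $s$ checks, so distinct codewords differ in more than $\kappa N$ cells.

**Lemma 4.** Let $X\in\Gamma^N$ be a function of the arrivals such that one arrival affects $O(1)$ entries. Suppose that, with probability $1-e^{-\Omega(N)}$, it violates at most $\beta N$ checks, where $\beta<\kappa/4$. Then there is a fixed word $x^\circ$ that differs from $X$ in at most $2\beta N$ cells with probability $1-o(1)$. ⋄

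*Proof.* Replace the arrivals one at a time by independent copies, obtaining words $X_0,\dots,X_n$. With probability $1-o(1)$, all of them violate at most $\beta N$ checks. Each $X_i-X_0$ then violates at most $2\beta N$ checks, so its support has size at most $2\beta N$ or more than $\kappa N$.

This size starts at zero and moves in steps of $O(1)$, so it never crosses the gap. Since $X_n$ and $X_0$ are independent, some fixed value of $X_0$ serves as $x^\circ$. ∎

The next lemma uses Frieze's combination of second moments and concentration [22].

**Lemma 5.** Consider $M\ge3$ disjoint groups of links and a family of at least $\lambda^{-M}$ sets, each with one link from every group. Suppose distinct members share at most $\zeta M$ links, where $\zeta\ln(1/\lambda)\le1/4$. Then the largest number $Y$ of active links in a member satisfies $EY\ge M/2$. ⋄

*Proof.* Let $Q$ count the fully active members. Then $EQ\ge1$ and $EQ^2\le EQ+(EQ)^2\lambda^{-\zeta M}$. Hence
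$$\Pr(Y=M)\ge(EQ)^2/EQ^2\ge\tfrac12e^{-M/4}\ge e^{-M/2}.$$
The arrivals of one group change $Y$ by at most one, so also $\Pr(Y=M)\le\exp(-2(M-EY)^2/M)$. Comparing the two bounds proves the lemma. ∎

*Proof of Theorem 4(a).*

**Construction.** Put $M=N/2$, $\lambda=h^{-2}$, $\Gamma=\mathbb Z_{h^2}$ and $D=\lceil3h\ln(eh)\rceil$. Create $M$ *stations* and attach them to the checks by $D$ independent uniformly random perfect matchings.

With $s=\lceil M/h\rceil$, the probability that some $s$ stations avoid some $s$ checks is at most $\binom Ms^2e^{-sD/h}\le(eh)^{-s}<1$. We may therefore fix the matchings so that:

(P) Any $M/h$ or more stations are attached to all but fewer than $M/h$ checks.

For each station, create one link for every assignment to the cells of its checks that satisfies those checks. Two links interfere if they disagree on a cell. In particular, the links of one station form a clique. The degree is at most $(bD)^2h^{2bD}=\exp(O(h\log^2h))$.

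**Central scheduling.** Each of the at least $\lambda^{-M}$ codewords gives an independent set with one link per station. Two distinct codewords differ somewhere in at least $\kappa N/b\ge M/h$ checks. By (P), their sets share fewer than $M/h$ links. Lemma 5 gives $\mathrm{OPT}(\mathbf 1,0)\ge M/2$.

**Local scheduling.** Suppose an $r$-local rule schedules at least $2M/h$ links on average. With probability $1-e^{-\Omega(N)}$, it schedules at least $M/h$. Let $X$ hold the values that the scheduled links assign, with zero in the other cells. By (P) and Lemma 4, $X$ is within distance $N/h$ of a fixed word with probability $1-o(1)$.

At most $(eh^3)^{N/h}\le h^{8M/h}$ words lie within this distance. Each agrees with at most one link per station. The probability that $10M/h$ or more of those links are active is at most $(e\lambda h/10)^{10M/h}\le h^{-10M/h}$. A union bound gives $\mathrm{OPT}_r(\mathbf 1,0)\le(10/h+o(1))M$.

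For large $N$ the ratio is at most $21/h$. The degree bound permits $h=\Theta(\log\Delta/(\log\log\Delta)^2)$. ∎

*Proof of Theorem 4(b).* Put
$$z=\lceil800b\ln h\rceil,\qquad D=12zh,\qquad\eta=\frac{200\ln h}{D},\qquad\lambda=h^{-14z-3}.$$
For large $h$, we have $D\le h^2$ and $b\eta<\kappa/4$.

**Stations.** We first find a list of $h^9N$ tuples, each of $D$ cells, in which all cells occur equally often and which has the following property. For every set $U$ of at least $\eta N$ cells, all but a fraction $h^{-3}$ of the tuples have between $\frac34D|U|/N$ and $\frac54D|U|/N$ entries in $U$.

Take $h^9$ independent blocks of $N$ tuples, where the $D$ columns of a block are independent uniform permutations. For fixed $U$, Chernoff's bound shows that a tuple fails with probability at most $2e^{-\eta D/48}\le h^{-3}/2$.

Expose the $h^9DN$ entries in turn. A transposition affects only two tuples, so the Doob martingale of the number of failures has increments at most two. By Azuma's inequality, the failing fraction exceeds $h^{-3}$ with probability at most $\exp(-h^3N/(32D))\le e^{-N}$. A union bound over the $2^N$ sets $U$ gives the list.

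For $j=1,\dots,h$, let class $j$ consist of $h^{2j}$ copies of the list. Its $M_j=h^{2j+9}N$ tuples are *stations*, and each entry of a tuple is a *port* at the corresponding cell. Every cell has $n_j=DM_j/N$ ports of class $j$. Two properties follow.

(P1) If a set $S$ contains a fraction $\theta\ge h^{-2}$ of the stations of class $j$, then fewer than $\eta N$ cells have fewer than $\theta n_j/2$ ports in $S$.

(P2) If $|U|\le3b\eta N$, at most a fraction $h^{-3}$ of the stations of any class have more than $z$ ports in $U$.

If (P1) failed, the set $U$ of exceptional cells would have fewer than $\frac12|S|D|U|/N$ ports in $S$. But the list guarantees at least $(1-\frac1h)\frac34|S|D|U|/N$. For (P2), enlarge $U$ to size $\lceil3b\eta N\rceil$ and note that $\frac54\cdot3b\eta D=750b\ln h<z$.

**Symbols.** Consider words of length $n_j$ over $h^6$ symbols, and let $\zeta\in\{h^{-1},h^{-2}\}$. The fraction of words agreeing with a given word in at least $\zeta n_j$ places is at most $(e/(\zeta h^6))^{\zeta n_j}\le h^{-3\zeta n_j}$. Greedy selection therefore gives $h^{3\zeta n_j}$ words that pairwise agree in fewer than $\zeta n_j$ places.

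Let $\Gamma_j$ be cyclic of order $h^{3n_j/h}$. Since $\sum_{i<j}n_i\le n_j/h$, we obtain two encodings of length $n_j$, following the double-code idea of [11]:

- The first encodes $x_j\in\Gamma_j$, and any $n_j/h$ of its symbols determine $x_j$.
- The second encodes $(x_1,\dots,x_{j-1})$, and any $n_j/h^2$ of its symbols determine this tuple.

A *content* of a cell is a tuple $(x_1,\dots,x_h)\in\Gamma_1\times\dots\times\Gamma_h$. Through the two encodings, it prescribes a pair of symbols for each class-$j$ port at that cell.

**Links.** A link is a station together with a *label*, which is a pair of symbols for each of the station's ports. Two links of one station form a forbidden set. In addition, for each check, a set of links that all have ports in its cells is forbidden unless some contents of these cells, summing to zero, prescribe all the symbols the links show there. Links that are forbidden on their own are deleted.

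The degree is at most $Db^2h^{12D}\sum_jn_j=\exp(O(h\log^2h))$. Give the links of class $j$ inelastic weight $1/M_j$.

**Central scheduling.** Choose codewords $x_j\in\Gamma_j^N$ in the order $j=1,\dots,h$, using only the arrivals of classes up to $j$ at step $j$. Given the earlier choices, each codeword specifies one link per station of class $j$. There are at least $|\Gamma_j|^{N/2}=h^{18zM_j}\ge\lambda^{-M_j}$ codewords.

If two of them gave the same links on a fraction $2/h$ of the stations, (P1) and the first encoding would make them equal outside $\eta N<\kappa N$ cells, and hence equal. Also $(2/h)\ln(1/\lambda)\le1/4$ for large $h$. By Lemma 5, the best choice has expected active weight at least $1/2$.

The links chosen in all classes together form an independent set, so $\mathrm{OPT}\ge h/2$.

**Local scheduling.** Fix an $r$-local rule, and let $\theta_j$ be the expected fraction of class-$j$ stations that it schedules. We claim that $\theta_i<3/h^2$ in each of these cases:

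1. $i<j$ and $\theta_j\ge3/h^2$;
2. $i=j$ and $\theta_j\ge3/h$.

Call a cell *pinned* if scheduled links occupy at least $n_j/h^2$ of its class-$j$ ports in case 1, or at least $n_j/h$ in case 2. By concentration and (P1), fewer than $\eta N$ cells are unpinned with probability $1-e^{-\Omega(N)}$.

The schedule is independent, so some content explains the symbols shown at each cell. At a pinned cell $g$, all such contents have the same first $i$ coordinates. Call these $X(g)$, and put $X(g)=0$ at the other cells. Then $X$ satisfies every check whose cells are all pinned.

Lemma 4, with $\beta=b\eta$, gives a fixed word $x^\circ$. With probability $1-o(1)$, the set $U$ of cells that are unpinned or have $X(g)\ne x^\circ(g)$ has size at most $3b\eta N$.

The word $x^\circ$ prescribes a fixed reference label for each station of class $i$. A scheduled link of this class agrees with its reference label at every port outside $U$. By (P2), apart from a fraction $h^{-3}$ of the stations, it differs from the reference in at most $z$ ports. Each station has at most $(Dh^{12})^z\le h^{14z}$ such labels, and each is active with probability $\lambda$. Thus
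$$\theta_i\le h^{-3}+\lambda h^{14z}+o(1)=2h^{-3}+o(1),$$
which proves the claim.

Case 2 is therefore contradictory, so every $\theta_j$ is below $3/h$. By case 1, at most one $\theta_j$ reaches $3/h^2$. The expected weight of the rule is $\sum_j\theta_j\le6/h$, and (2) gives $\gamma_r\le12/h^2$. Taking $h=\Theta(\log\Delta/(\log\log\Delta)^2)$ completes the proof. ∎

## References

[1] J. J. Jaramillo and R. Srikant, "Optimal scheduling for fair resource allocation in ad hoc networks with elastic and inelastic traffic," arXiv:0907.5402, 2009.

[2] I-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," *IEEE INFOCOM*, 2009.

[3] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," *IEEE INFOCOM*, 1998.

[4] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.*, 2010.

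[5] B. Li and A. Eryilmaz, "A Fast-CSMA algorithm for deadline-constrained scheduling over wireless fading channels," arXiv:1203.2834, 2012.

[6] N. Lu, B. Li, R. Srikant, and L. Ying, "Optimal distributed scheduling of real-time traffic with hard deadlines," *IEEE CDC*, 2016.

[7] X. Kang, W. Wang, J. J. Jaramillo, and L. Ying, "On the performance of largest-deficit-first for scheduling real-time traffic in wireless networks," *ACM MobiHoc*, 2013.

[8] C. Tsanikidis and J. Ghaderi, "Randomized scheduling of real-time traffic in wireless networks over fading channels," arXiv:2101.04815, 2021.

[9] K. Censor-Hillel, A. Dudeja, and G. Giakkoupis, "Distributed stochastic graph algorithms," arXiv:2605.21248, 2026.

[10] A. Rubinstein, "Beyond matroids: Secretary problem and prophet inequality with general constraints," *ACM STOC*, 2016.

[11] A. Rubinstein and S. Singla, "Secretary, prophet, and stochastic probing via big-decisions-first," arXiv:2604.00437, 2026.

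[12] H. Zhang, "Tight bounds for downward-closed prophet and secretary problems," arXiv:2611.16880, 2026.

[13] M. R. Aminian, R. Niazadeh, and P. Nuti, "Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation," arXiv:2603.21532, 2026.

[14] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, 1982.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *ACM-SIAM SODA*, 2012.

[16] A. Eryilmaz, A. Ozdaglar, and E. Modiano, "Polynomial complexity algorithms for full utilization of multi-hop wireless networks," *IEEE INFOCOM*, 2007.

[17] M. J. Neely, E. Modiano, and C.-P. Li, "Fairness and optimal stochastic control for heterogeneous networks," *IEEE INFOCOM*, 2005.

[18] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

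[19] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, 1996.

[20] D. Zuckerman, "On unapproximable versions of NP-complete problems," *SIAM J. Comput.*, 1996.

[21] D. Gamarnik and M. Sudan, "Limits of local algorithms over sparse random graphs," *Ann. Probab.*, 2017.

[22] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, 1990.

[23] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.
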